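\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\z}{\mathbf z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\title{A Single Coupling Proves the Shared-Pool Error Bound\\
for Group-Marginalized Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-Marginalized Advantage Estimation (GMAE) estimates a reward
distribution from overlapping subsets of one pool of responses. Its main
theorem bounds the total variation error of this estimate. The existing
proof joins two concentration arguments, one for sampling without
replacement and one for U-statistics. We replace both with
\textbf{one identity}: under a suitable coupling, the entire error is the
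conditional expectation of a weighted sum of centered coin flips. One use
of Jensen's inequality, one Chernoff estimate and one union bound then
finish the proof. The argument quotes no concentration theorem, covers the
full original statement, and gives smaller constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In self-rewarding reinforcement learning, a response is often scored
against a vote taken in its own rollout group. Its reward therefore varies
with the companions it happens to receive, called its \emph{group context}.
\citet{gmae} work with the law of the reward over a random context. To save
rollouts, they estimate this law from $K$ distinct contexts of size $m$,
all taken from one pool of $N$ responses. Their Theorem~1 bounds the
resulting error.

Two kinds of dependence stand in the way of a direct proof. Contexts share
responses, and contexts are drawn without replacement. The usual treatment
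gives each kind its own concentration inequality and then adds the errors
\citep{clemencon,gmae}. \emph{The passage from dependent variables to a
tail bound is thus made twice, although only one tail bound is wanted.}

We make this passage once, through a \textbf{coin-flip representation} of
the whole error. It places two known devices on one probability space: the
disjoint blocks of \citet{hoeffding} and a finite form of the coupling of
\citet{luh}. Neither device is ours. Our contribution is to combine them in
one identity, so that a single Jensen step removes both kinds of
dependence. Appendix~\ref{app:theory} contains the exact statement and the
complete proof, and needs only the notation of Section~\ref{sec:prelim}.

\section{Preliminaries: Shared-Pool Estimation}
\label{sec:prelim}

\paragraph{Pool and Contexts.}
Fix a prompt and condition on the response to be scored. With group size
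$G\ge2$ and $G'\ge0$ auxiliary responses, put $m=G-1$ and
$N=G+G'-1$.\footnote{For $G=1$ the only context is empty and the error is
zero.} The other responses form an i.i.d.\ pool $\z=(\z_1,\dots,\z_N)$.
A context is an element of
\[
\Omega=\{S\subseteq\{1,\dots,N\}:|S|=m\}.
\]
Its reward $\rho(S)$ is a fixed measurable function of $(\z_j)_{j\in S}$,
listed by increasing index. Every $\rho(S)$ has the same law $P$, whose
support $\cV$ is assumed finite.

\paragraph{The Estimator and Its Guarantee.}
Let $1\le K\le|\Omega|$, and let $\cS$ be a uniformly random $K$-element
subset of $\Omega$, independent of $\z$. The estimator is
\[
\widehat P=\frac1K\sum_{S\in\cS}\delta_{\rho(S)}.
\]
Theorem~1 of \citet{gmae}, where $P,\widehat P,\cV$ are written
$P_{r_i},\widehat P_{r_i},\cV_i$, asserts that for each $\delta\in(0,1)$
the inequality
\begin{equation}
\tv(\widehat P,P)\le
\sqrt{|\cV|\log2+\log(4/\delta)}
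\left(\frac1{\sqrt{2K}}+\sqrt{\frac{G-1}{G+G'-1}}\right)
\label{eq:target}
\end{equation}
fails with probability at most $\delta$.

\section{On the Cost of Splitting the Error}
\label{sec:cost}

The original proof inserts the average $\overline P$ of $\delta_{\rho(S)}$
over all of $\Omega$ and applies the triangle inequality. For
$\tv(\widehat P,\overline P)$ it quotes Hoeffding's inequality for sampling
without replacement, which rests on a separate comparison theorem
\citep[Theorem~4]{hoeffding}. For $\tv(\overline P,P)$ it derives
Hoeffding's U-statistic inequality by averaging over permutations. Each
half needs its own tail estimates, its own union bound and its own share
of $\delta$.

The obvious shortcut for the second half, bounded differences, does not
reach Eq.~\ref{eq:target}. Each response belongs to a fraction $m/N$ of the
contexts, so that method gives deviations of order $m/\sqrt N$ in place of
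$\sqrt{m/N}$. \emph{We therefore keep the convexity step of the second half
and let it handle the first half as well.}

\section{Coin-Flip Representation of the Error}
\label{sec:method}

\subsection{Core Argument}

\paragraph{Main Step I: Draw First, Complete Afterwards.}
Draw contexts $T_1,\dots,T_K$ independently and uniformly. If some
coincide, add fresh contexts at random until there are $K$ distinct ones,
and call the resulting set $\cS$. Separately, choose $q=\lfloor N/m\rfloor$
pairwise disjoint contexts $B_1,\dots,B_q$ at random. The estimator keeps
its original law, and sees only $\z$ and $\cS$.

\paragraph{Main Step II: Average Out the Auxiliary Draws.}
For a set $A$ of rewards, let $h(S)$ indicate that $\rho(S)\in A$, and let
$U$ be the mean of $h$ over $\Omega$. Then
\begin{equation}
\widehat P(A)-P(A)=
\E\Biggl[\frac1q\sum_{\ell=1}^q\bigl(h(B_\ell)-P(A)\bigr)
+\frac1K\sum_{k=1}^K\bigl(h(T_k)-U\bigr)\Biggm|\z,\cS\Biggr].
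\label{eq:overview}
\end{equation}
The first sum consists of independent centered coin flips. So does the
second, once the pool and the $B_\ell$ are known. This leads to
\begin{equation}
\Pr\bigl[\tv(\widehat P,P)\ge\epsilon\bigr]
\le\bigl(2^{|\cV|}-2\bigr)
\exp\left(-\frac{2\epsilon^2}{1/K+1/q}\right),
\label{eq:headline}
\end{equation}
which implies Eq.~\ref{eq:target}. Appendix~\ref{app:theory} proves each of
these claims.

\subsection{Instantiating the Bound with Self-Rewarding Rules}

\paragraph{Standard Voting.}
Majority voting fits Section~\ref{sec:prelim} with $|\cV|\le2$. The reward
need not be symmetric in its arguments, so ties may be broken by position
within the context.

\paragraph{Teacher Voting.}
The proof of Eq.~\ref{eq:headline} works for all $1\le m\le N$. If the vote
uses $G$ of $G+G'$ i.i.d.\ teacher responses, with contexts sampled as in
Section~\ref{sec:prelim}, the bound holds with $m=G$ and $N=G+G'$.

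\section{Extended Analysis}

\subsection{Why Is the Proof Simpler? A Count of Ingredients}

After Jensen's inequality is applied to Eq.~\ref{eq:overview}, the set
$\cS$ no longer appears. We never estimate a moment or a tail of a sample
without replacement on its own. The tools that remain are Jensen's
inequality, the moment generating function of a coin, Markov's inequality
and a union bound. The original proof uses all four for its second half
alone. Table~\ref{tab:count} lists what is saved.

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the Two Proofs.}}
\label{tab:count}
\smallskip
\begin{tabular}{lcc}
\toprule
 & \citet{gmae} & This paper\\
\midrule
Inequality for sampling without replacement & quoted & not needed\\
Separate tail bound for a U-statistic & derived & not needed\\
Triangle inequality and division of $\delta$ & used & not needed\\
One-sided tail estimates per reward set & 4 & 1\\
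Union bounds & 3 & 1\\
\bottomrule
\end{tabular}
\end{table}

One could make the original proof self-contained by inserting a short proof
of the quoted inequality \citep{chvatal,luh}, but the other rows of the
table would be unchanged. One could also reach Eq.~\ref{eq:headline} by
chaining Hoeffding's two moment comparisons, for sampling without
replacement and for U-statistics. That route needs both comparisons to be
established first, whereas Eq.~\ref{eq:overview} does the work of the two
at once.

\subsection{Size of the Bound}

Take the default values of \citet{gmae}: $G=G'=16$, $K=10^4$ and binary
rewards. The right side of Eq.~\ref{eq:target} then exceeds $1$ for every
$\delta$. At $\delta=0.05$ it is about $1.69$, while
Eq.~\ref{eq:headline} gives about $0.96$. The new value is nontrivial but
still weak, because this pool holds only $q=2$ disjoint contexts.

\section{Related Work}

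\paragraph{Complete and Incomplete U-Statistics.}
The reduction of a U-statistic to disjoint blocks is due to
\citet[Section~5]{hoeffding}. For complete U-statistics, the floor in
$\lfloor N/m\rfloor$ has been removed for independent data \citep{networked}
and for finite populations \citep{ai}. Eq.~\ref{eq:target} does not need
this refinement. The quantity $\widehat P(A)$ is an incomplete U-statistic
\citep{blom}. Exponential bounds for these include uniform bounds over
kernel classes \citep{clemencon}, variance-sensitive bounds \citep{maurer}
and bounds for prescribed sampling graphs \citep{ke}. The closest arguments
are those of \citet{clemencon} and \citet{gmae}, which add two deviation
bounds. We instead bound the total deviation directly.

\paragraph{Sampling Without Replacement.}
\citet{hoeffding} compared sampling with and without replacement in convex
order, and \citet{chvatal} treated the binary case by direct calculation.
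\citet{luh} gave a martingale coupling, which \citet{benhamou} adapted to
weighted sampling by keeping the first $K$ distinct terms of an i.i.d.\
sequence. Our completion step is the uniform case of this coupling. Related
reductions to independent draws appear for finite-population U-statistics
\citep{kuzelka,blanc}. Our final union bound over proper subsets is the one
used for i.i.d.\ samples by \citet{weissman}.

\section{Conclusion}

The error of shared-pool estimation on any set of rewards is a conditional
expectation of centered coin flips. This identity turns the approximation
theorem for GMAE into a single Chernoff calculation, under the same
hypotheses and with smaller constants.

\section*{AI Use Statement}
This paper, including its proof, was written by an AI system. The proof has
not been checked in a proof assistant.

\appendix

\section{Theory of the Coin-Flip Representation}
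\label{app:theory}

We use the notation of Section~\ref{sec:prelim}, together with
$q=\lfloor N/m\rfloor\ge1$ and $v=1/K+1/q$.

\begin{theorem}[Tail Bound for the Shared-Pool Error]
For every $\epsilon>0$,
\[
\Pr\bigl[\tv(\widehat P,P)\ge\epsilon\bigr]
\le\bigl(2^{|\cV|}-2\bigr)e^{-2\epsilon^2/v}.
\]
In particular, for every $\delta\in(0,1)$, Eq.~\ref{eq:target} fails with
probability at most $\delta/4$.
\end{theorem}

\begin{proof}
\emph{Coins.} If $W$ is the mean of $n$ independent Bernoulli$(u)$
variables, then for all real $\lambda$,
\begin{equation}
\E e^{\lambda(W-u)}\le e^{\lambda^2/(8n)}.
\label{eq:coin}
\end{equation}
This is Hoeffding's calculation. The left side is $e^{ng(\lambda/n)}$ with
$g(t)=\log(1-u+ue^t)-ut$. We have $g(0)=g'(0)=0$ and
$g''(t)=r(1-r)\le1/4$, where $r=ue^t/(1-u+ue^t)$. Hence $g(t)\le t^2/8$.

\medskip\noindent
\emph{Coupling.} Carry out the following two experiments independently of
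each other and of $\z$.
\begin{enumerate}
\item Choose $B=(B_1,\dots,B_q)$ uniformly among the $q$-tuples of pairwise
disjoint contexts.
\item Draw $T_1,\dots,T_K$ independently and uniformly from $\Omega$. Then
choose $\cS$ uniformly among the $K$-element subsets of $\Omega$ that
contain them all.
\end{enumerate}
The first experiment is invariant under permutations of $\{1,\dots,N\}$, so
each $B_\ell$ is uniform on $\Omega$. The second is invariant under all
permutations of $\Omega$, and these act transitively on $K$-element subsets
with one marked element. So $(\cS,T_k)$ is uniform among such marked
subsets. Thus $\cS$ has the law required in Section~\ref{sec:prelim}, and
$T_k$ is uniform on $\cS$ given $\cS$.

\medskip\noindent
\emph{Identity.} Fix $A\subseteq\cV$. Put $h(S)=\mathbf 1[\rho(S)\in A]$,
$U=|\Omega|^{-1}\sum_{S\in\Omega}h(S)$, and
\[
X=\frac1q\sum_{\ell=1}^q h(B_\ell)-P(A),
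\qquad
Y=\frac1K\sum_{k=1}^K h(T_k)-U.
\]
Given $(\z,\cS)$, each $h(B_\ell)$ has mean $U$ and each $h(T_k)$ has mean
$\widehat P(A)$. Therefore
\begin{equation}
\widehat P(A)-P(A)=\E[X+Y\mid\z,\cS].
\label{eq:identity}
\end{equation}

\noindent
\emph{Tail.} Given $(\z,B)$, the value of $X$ is fixed and the $h(T_k)$ are
independent Bernoulli$(U)$ variables. Given $B$, the $h(B_\ell)$ depend on
disjoint parts of the pool, so they are independent Bernoulli$(P(A))$
variables. Jensen's inequality applied to Eq.~\ref{eq:identity}, followed
by Eq.~\ref{eq:coin} for $Y$ and then for $X$, gives
\[
\E e^{\lambda(\widehat P(A)-P(A))}
\le\E e^{\lambda(X+Y)}
\le e^{\lambda^2/(8K)}\,\E e^{\lambda X}
\le e^{\lambda^2v/8}.
\]
Markov's inequality with $\lambda=4\epsilon/v$ yields
$\Pr[\widehat P(A)-P(A)\ge\epsilon]\le e^{-2\epsilon^2/v}$. Almost surely
$\widehat P$ is supported on $\cV$, and then
$\tv(\widehat P,P)=\max_{A\subseteq\cV}\bigl(\widehat P(A)-P(A)\bigr)$.
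The sets $\emptyset$ and $\cV$ contribute zero, so a union bound over the
other $2^{|\cV|}-2$ sets proves the first claim.

For the second claim, let $L=|\cV|\log2+\log(4/\delta)$ and
$\epsilon=\sqrt{Lv/2}$. The probability just bounded is at most
$2^{|\cV|}e^{-L}=\delta/4$. Since $2q\ge q+1>N/m$,
\[
\epsilon
\le\sqrt L\left(\frac1{\sqrt{2K}}+\frac1{\sqrt{2q}}\right)
\le\sqrt L\left(\frac1{\sqrt{2K}}+\sqrt{\frac mN}\right),
\]
and the last expression is the right side of Eq.~\ref{eq:target}.
\end{proof}

\end{document}
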